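\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\hd}{\hat d}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{The Weakest Second-Order Constraint Qualification for Vector Problems with Continuously Differentiable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In [V.I. Ivanov, arXiv:1408.2614], second-order Karush--Kuhn--Tucker conditions for inequality constrained vector problems with C$^1$ data were proved under a second-order constraint qualification of Zangwill type together with the Abadie one. Several weaker sufficient hypotheses have been found since.

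Here we determine exactly what has to be assumed. For each number $n$ of objectives we give a constraint qualification which is necessary and sufficient for the second-order conditions to hold for all C$^1$ objectives with $n$ components. In $\R^s$ these qualifications become strictly stronger as $n$ runs from $1$ to $s$, and they do not change afterwards. For C$^2$ objectives the corresponding threshold is $s+1$. We also find the weakest qualification for objectives which are merely differentiable.
\end{abstract}

\section{Introduction}

A multiplier rule can reject a candidate for a minimizer only when the constraints are known to be qualified. Every superfluous hypothesis on them therefore narrows its use, and one would like to know which hypothesis cannot be weakened any more.

For the first-order Karush--Kuhn--Tucker (in short, KKT) conditions this is known. Gould and Tolle \cite{gt71} proved that the constraint qualification (in short, CQ) of Guignard \cite{gui69} is necessary and sufficient in the scalar case. The weakest CQ for vector problems were found by Haeser and Ramos \cite{hr20} and by Stein and Volk \cite{sv23}.

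The second-order CQ (in short, SOCQ) in the following works are sufficient conditions. For twice differentiable problems, Kawasaki \cite{kaw88} introduced a SOCQ of Guignard type. Aghezzaf and Hachimi \cite{ah99} and Bigi and Castellani \cite{bc00} used conditions of Abadie and Guignard types in vector problems. Penot \cite{pen98} enlarged the second-order tangent set to a projective one, and Jim\'enez and Novo \cite{jn04} continued this approach in vector optimization. Gfrerer, Ye and Zhou \cite{gyz} worked under directional metric subregularity. Problems with C$^1$ data were studied by Ginchev and Ivanov \cite{gi08}, by Ivanov \cite{iva} with a SOCQ of Zangwill type, and by Feng and Li \cite{fl18} with one of Abadie type. Xiao, Tuyen, Yao and Wen \cite{xtyw} showed that the Zangwill SOCQ implies the Abadie SOCQ. They obtained primal conditions for locally Lipschitz data under a still weaker regularity condition, which also involves the objective. Tuyen \cite{tuy25} recently applied the Abadie SOCQ to C$^{1,1}$ problems.

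We deal with the problem

\bigskip\noindent
Minimize $\quad f(x)\quad$ subject to $\quad g(x)\leqq 0$,\hfill (VP)
\bigskip

\noindent
where $X\subset\R^s$ is open, $f:X\to\R^n$ and $g:X\to\R^m$. The main theorem of \cite{iva} (Theorem 2 in the arXiv version) gives second-order KKT multipliers for a nonzero critical direction $d$, if the data are C$^1$ and both the Zangwill SOCQ and the Abadie CQ hold. We replace these two qualifications by one condition $(Q_n)$ and prove the following.

\begin{itemize}
\item For fixed constraints, point and direction, $(Q_n)$ holds \emph{if and only if} the multipliers exist for every C$^1$ objective with $n$ components to which the theorem should apply (Theorem \ref{dual}). Hence every SOCQ which is valid for this class implies $(Q_n)$.
\item For $n\ge s$, the condition $(Q_n)$ is an inclusion of Abadie type (Theorem \ref{large}). For $n<s$ it is strictly weaker than $(Q_{n+1})$, even for a single polynomial constraint which satisfies the Abadie CQ (Theorem \ref{strict}).
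\item It is asked in \cite{iva} for second-order conditions which generalize all first-order KKT ones, and so cover arbitrary differentiable data. Theorem \ref{dual} needs only an expansion at the point, which for $d=0$ is plain differentiability. Theorem \ref{diff} gives the weakest SOCQ when this expansion is dropped too.
\end{itemize}

To our knowledge these characterizations are new for $d\ne0$. The projective tangent cone that we use is Penot's, and the primal conditions in Theorem \ref{primal} are a variant of those in \cite{pen98,jn04}. The main step is their converse, Theorem \ref{converse}. It carries to the second order the idea of manufacturing an objective from a normal vector, which is due to Gould and Tolle (see also \cite[Theorem 6.11]{rw98}) and was used for vector problems in \cite{hr20,sv23}.

\bigskip
We close this section with the notation and the standing assumptions. The norm $|\cdot|$ is Euclidean. For vectors, $x\leqq y$ and $x<y$ mean that the respective inequality holds in every component. A cone is a set invariant under multiplication by positive numbers. The contingent cone of a set $C$ at an arbitrary point $p$ is
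\[
T(C,p):=\{q\mid \exists\,\tau_k\to+0,\ q_k\to q:\ p+\tau_kq_k\in C\}.
\]
It is empty if $p\notin\cl C$. Let $S:=\{x\in X\mid g(x)\leqq0\}$, fix $\bar x\in S$, and put
\[
I:=\{i\mid g_i(\bar x)=0\},\quad T:=T(S,\bar x),\quad L:=\{u\mid\nabla g_i(\bar x)u\le0,\ i\in I\}.
\]
The Abadie CQ \cite{aba67} is $L=T$, and the Guignard CQ is $L=\cl\conv T$.

\begin{definition}
The point $\bar x$ is a weak local minimizer of (VP) iff no feasible $x$ in some neighbourhood of $\bar x$ satisfies $f(x)<f(\bar x)$. A direction $d\in L$ is critical iff $\nabla f(\bar x)d\leqq0$.
\end{definition}

\begin{definition}
For a real function $h$ which is Fr\'echet differentiable at $\bar x$, put
\[
h''(\bar x,d):=\lim_{t\to+0}2t^{-2}[h(\bar x+td)-h(\bar x)-t\nabla h(\bar x)d].
\]
We say that this derivative exists iff the limit exists and is finite.
\end{definition}

A direction $d\in L$, possibly zero, is fixed as well, and
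\[
J:=\{j\mid\nabla f_j(\bar x)d=0\},\qquad K:=\{i\in I\mid\nabla g_i(\bar x)d=0\}.
\]
We always assume that $g_i$ is Fr\'echet differentiable at $\bar x$ for $i\in I$, that it is continuous at $\bar x$ for $i\notin I$, and that $g_i''(\bar x,d)$ exists for $i\in K$.

\begin{definition}
The objective $f$ satisfies Condition (F) iff it is Fr\'echet differentiable at $\bar x$ and, for every $j\in J$, the derivative $f_j''(\bar x,d)$ exists and
\begin{equation}\label{F}
f_j(\bar x+td')=f_j(\bar x)+t\nabla f_j(\bar x)d'+\tfrac12t^2f_j''(\bar x,d)+o(t^2+t|d'-d|)
\end{equation}
as $t\to+0$ and $d'\to d$.
\end{definition}

If $f$ is C$^1$ and the derivatives $f_j''(\bar x,d)$, $j\in J$, exist, as is assumed in \cite{iva}, then (F) holds. Indeed, the mean-value theorem gives
\[
f_j(\bar x+td')-f_j(\bar x+td)=t\nabla f_j(\bar x)(d'-d)+o(t|d'-d|).
\]
Condition (F) also holds if $f$ has a second-order Taylor expansion at $\bar x$, even when it is discontinuous at other points. For $d=0$ it is just differentiability at $\bar x$.

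\section{A second-order constraint qualification for $n$ objectives}

The earlier SOCQ compare the sets
\begin{align*}
A&:=\{z\mid g_i(\bar x+td+\tfrac12t^2z)\le0\text{ for all } i\in K\text{ and all small }t>0\},\\
B&:=\{z\mid\nabla g_i(\bar x)z+g_i''(\bar x,d)\le0,\ i\in K\},\\
T^2&:=\{z\mid\exists\,t_k\to+0,\ z_k\to z:\ \bar x+t_kd+\tfrac12t_k^2z_k\in S\}.
\end{align*}
The Zangwill SOCQ of \cite{iva} is $\cl A=B$. The Abadie SOCQ is $B\subset T^2$, and its Guignard version is $B\subset\cl\conv T^2$.

We work in $\R^s\times\R$ instead. Put $\hd:=(d,0)$ and
\begin{align*}
\cL&:=\{(u,v)\mid v\ge0,\ \nabla g_i(\bar x)u+v\,g_i''(\bar x,d)\le0,\ i\in K\},\\
\cT&:=\{(u,v)\mid\exists\,t_k,\sigma_k\to+0,\ u_k\to u:\ t_k/(2\sigma_k)\to v,\ \ \bar x+t_k(d+\sigma_ku_k)\in S\},\\
\cW&:=\cT\cup(T\times\{0\}).
\end{align*}
The set $\cL$ is a polyhedral cone which contains the line $\R\hd$. Up to normalization, $\cT$ is the projective second-order tangent set of \cite{pen98}. The set $\cW$ also records the tangent directions far from $d$.

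\begin{proposition}\label{basic}
\begin{enumerate}
\item[\rm(a)] $\cT$ is a closed cone, and $\cT+\R\hd=\cT$.
\item[\rm(b)] $(z,1)\in\cT$ if and only if $z\in T^2$.
\item[\rm(c)] If $d+\sigma u\in T$ for all small $\sigma>0$, then $(u,0)\in\cT$. In particular, $\R\hd\subset\cT$ if $d\in T$.
\item[\rm(d)] If $d=0$, then $\cW=\cT=T\times\R_+$ and $\cL=L\times\R_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $(u,v)\notin\cT$ if and only if there is $\varepsilon>0$ such that
\begin{equation}\label{compl}
\bar x+t(d+\sigma u')\notin S\quad\text{whenever}\quad t,\sigma\in(0,\varepsilon),\ |u'-u|<\varepsilon,\ |t/(2\sigma)-v|<\varepsilon.
\end{equation}
So the complement of $\cT$ is open. Replacing $(\sigma_k,u_k)$ by $(\sigma_k/\alpha,\alpha u_k)$, $\alpha>0$, shows that $\cT$ is a cone. For $\alpha\in\R$, the invariance follows from
\[
t_k(d+\sigma_ku_k)=t_k'\big(d+\sigma_k'(u_k+\alpha d)\big),\qquad t_k'=t_k(1-\alpha\sigma_k),\quad\sigma_k'=\frac{\sigma_k}{1-\alpha\sigma_k}.
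\]

(b) In one direction take $z_k=(2\sigma_k/t_k)u_k$. In the other take $\sigma_k=t_k/2$.

(c) Let $\sigma_k=1/k$. For large $k$ there are $t_k\in(0,\sigma_k^2)$ and $d_k$ with $\bar x+t_kd_k\in S$ and $|d_k-d-\sigma_ku|<\sigma_k^2$. Take $u_k=(d_k-d)/\sigma_k$. The last claim follows from the case $u=0$ and (a).

(d) Only the inclusion $T\times\R_+\subset\cT$ needs an argument. Let $\bar x+\tau_ku_k\in S$, $\tau_k\to+0$, $u_k\to u$ and $v\ge0$. Put $v_k=v+\sqrt{\tau_k}$, $t_k=\sqrt{2\tau_kv_k}$ and $\sigma_k=\sqrt{\tau_k/(2v_k)}$. Then $t_k,\sigma_k\to+0$, $t_k\sigma_k=\tau_k$ and $t_k/(2\sigma_k)=v_k\to v$.
\end{proof}

\begin{definition}
The constraints satisfy the qualification $(Q_n)$ at $\bar x$ in the direction $d$ iff
\[
M\cL\subset T(M\cW,M\hd)\quad\text{for every $n\times(s+1)$ matrix }M.\tag{$Q_n$}
\]
\end{definition}

Thus the linearized cone is compared with the tangent one only through their $n$-dimensional linear images. The next lemma explains why these images matter for $n$ objectives.

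\begin{lemma}\label{sep}
Let $\cC\subset\R^{s+1}$ be a cone with $0\in\cC$, and let $M$ be an $n\times(s+1)$ matrix.
\begin{enumerate}
\item[\rm(a)] Suppose that $M\cL\subset T(M\cC,M\hd)$ and $M\hd\leqq0$. If the system $Mw<0$ is solvable in $\cL$, then it is solvable in $\cC$.
\item[\rm(b)] Suppose that $M\cL\not\subset T(M\cC,M\hd)$. Then there is an $n\times n$ matrix $R$ such that $RM\hd\leqq0$ and the system $RMw<0$ is solvable in $\cL$ but not in $\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $w\in\cL$ and $Mw<0$. There are $\tau_k\to+0$ and $q_k\to Mw$ with $M\hd+\tau_kq_k\in M\cC$. These vectors are negative for large $k$.

(b) Put $p=M\hd$, and choose $w\in\cL$ with $q:=Mw\notin T(M\cC,p)$. There is $\varepsilon>0$ such that $p+\tau q'\notin M\cC$ whenever $0<\tau\le\varepsilon$ and $|q'-q|<\varepsilon$. Let $U$ be the open ball with centre $q_0:=q+p/\varepsilon$ and radius $\varepsilon$. The set
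\[
G:=\{\alpha p+\beta c\mid\alpha\ge0,\ \beta>0,\ c\in U\}
\]
is an open convex cone. It does not meet $M\cC$, because
\[
\alpha p+\beta(q'+p/\varepsilon)=(\alpha+\beta/\varepsilon)(p+\tau q'),\qquad\tau=\frac{\beta}{\alpha+\beta/\varepsilon}\in(0,\varepsilon].
\]
In particular $0\notin G$. We construct a basis $c_1,\dots,c_n$ of $\R^n$ and a number $\theta\ge0$ such that the closed convex cone $\Gamma$ generated by this basis satisfies
\begin{equation}\label{Gamma}
p\in\Gamma,\qquad q_0+\theta p\in\operatorname{int}\Gamma\subset G.
\end{equation}

1) Let $p$ and $q_0$ be linearly independent. Complete them to a basis by vectors $e_3,\dots,e_n$. Put $c_1=p$, $c_2=q_0-\sum_{i\ge3}e_i$ and $c_i=q_0+e_i$ for $i\ge3$. If the $e_i$ are short, then $c_2,\dots,c_n\in U$, and (\ref{Gamma}) holds with $\theta=1$.

2) Let $p$ and $q_0$ be linearly dependent. Choose $\theta\ge0$ such that $p$ is a nonnegative multiple of $q_1:=q_0+\theta p$. Since $q_1\in G$, we have $q_1\neq0$. Complete $q_1$ to a basis by vectors $e_2,\dots,e_n$. Put $c_1=q_1-\sum_{i\ge2}e_i$ and $c_i=q_1+e_i$ for $i\ge2$. If the $e_i$ are short, then all $c_i$ lie in $G$, and (\ref{Gamma}) holds.

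Take $R=-[c_1\ \cdots\ c_n]^{-1}$. Then $Rp\leqq0$, and $Ry<0$ if and only if $y\in\operatorname{int}\Gamma$. So the system under consideration has no solution in $\cC$, whereas $w+(\theta+1/\varepsilon)\hd\in\cL$ solves it.
\end{proof}

\begin{proposition}\label{forms}
\begin{enumerate}
\item[\rm(a)] $(Q_{n+1})$ implies $(Q_n)$.
\item[\rm(b)] $(Q_1)$ is equivalent to $\cL\subset\cl(\conv\cW-\R_+\hd)$. For $d\in T$ this inclusion reads $\cL\subset\cl\conv\cW$.
\item[\rm(c)] For $d=0$, $(Q_n)$ holds if and only if $PL\subset\cl(PT)$ for every $n\times s$ matrix $P$.
\item[\rm(d)] $(Q_n)$ holds if $M\cL\subset M\cW$ for every $n\times(s+1)$ matrix $M$. This is so if $\cW$ contains every face of $\cL$ of dimension at most $n+\dim(\cL\cap-\cL)$, and in particular if $\cL\subset\cT$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Append a zero row to $M$.

(b) By Lemma \ref{sep}, $(Q_1)$ says that every linear form which is nonnegative on $\cW$ and at $-\hd$ is nonnegative on $\cL$. Apply the bipolar theorem. If $d\in T$, then $-\R_+\hd\subset\cW$ by Proposition \ref{basic}(c).

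(c) For $M=(P,b)$, the inclusion in $(Q_n)$ is $PL+\R_+b\subset\cl(PT+\R_+b)$. It holds for all $b$ if and only if it holds for $b=0$.

(d) If $M\cL\subset M\cW$, then $M\hd+\tau Mw\in M\cW$ for all $w\in\cL$ and $\tau>0$. This proves the first claim.

Now let $N=\cL\cap-\cL$ and $\cL_1=\cL\cap N^\perp$. Write a given $w\in\cL$ as $w_0+w_1$, with $w_0\in N$ and $w_1\in\cL_1$. The polyhedron $\{w'\in\cL_1\mid Mw'=Mw_1\}$ is nonempty and contains no line, so it has a vertex $w_2$. Let $F$ be the face of $\cL_1$ whose relative interior contains $w_2$. Since $w_2$ is a vertex, $M$ is injective on the span of $F$, and hence $\dim F\le n$. Therefore the face $N+F$ of $\cL$ lies in $\cW$, and $Mw=M(w_0+w_2)\in M\cW$.
\end{proof}

We now compare $(Q_n)$ with the known hypotheses. Part (a) below is contained in \cite[Proposition 3.1]{xtyw} for locally Lipschitz constraints.

\begin{proposition}\label{compare}
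\begin{enumerate}
\item[\rm(a)] If $\cl A=B$, then $B\subset T^2$.
\item[\rm(b)] Let $B\subset T^2$. If the Abadie CQ holds or $B\ne\emptyset$, then $\cL\subset\cT$, and so $(Q_n)$ holds for every $n$.
\item[\rm(c)] If $B\subset\cl\conv T^2$ and the Guignard CQ holds, then $(Q_1)$ holds.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $z\in A$. For small $t>0$, the point $\bar x+td+\frac12t^2z$ satisfies the constraints with $i\in K$ by definition, those with $i\in I\setminus K$ because $\nabla g_i(\bar x)d<0$, and the others by continuity. Thus $A\subset T^2$, and $T^2$ is closed.

(b) The points of $\cL$ with $v>0$ lie in $\cT$ by Proposition \ref{basic}(a),(b). Let $(u,0)\in\cL$. If $z\in B$, then $(u,0)$ is the limit of $(u+vz,v)\in\cL$ as $v\to+0$, and $\cT$ is closed. If $L=T$, then $d+\sigma u\in L=T$ for small $\sigma>0$, and Proposition \ref{basic}(c) applies.

(c) The points of $\cL$ with $v>0$ lie in $\cl\conv\cT$. If $(u,0)\in\cL$, then $d+\sigma u\in L=\cl\conv T$ for some $\sigma>0$. Hence $(u,0)\in\cl(\conv\cW-\R_+\hd)$.
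\end{proof}

The following examples show that $(Q_n)$ covers common systems for which the earlier SOCQ fail.

\begin{example}
Let $g(x)=(-x_1,-x_2,x_1x_2)$ on $\R^2$, and $\bar x=0$. For $d=(1,0)$ we have
\[
\cL=\{u_2\ge0,\ v\ge0\},\qquad\cT=\{u_2=0,\ v\ge0\}.
\]
Hence $B\not\subset\cl\conv T^2$, and even $\cL\not\subset\cl\conv\cT$. But $(0,1)\in T$, so $\conv\cW=\cL$ and $(Q_1)$ holds. The direction $(0,1)$ is symmetric. For $d>0$ the set $B$ is empty, and for $d=0$ we have $B=L$ and $T^2=T$. In both cases Proposition \ref{compare}(c) applies. Thus $(Q_1)$ holds for all $d\in L$.
\end{example}

\begin{example}
Let $2\le r<s$. Consider the constraints $-x\leqq0$ and $h(x)\le0$, where $h$ is the elementary symmetric polynomial of degree $r+1$. The feasible points are the nonnegative vectors with at most $r$ nonzero components. Take $\bar x=0$ and $d=(1,0,\dots,0)$. Then $\cL=\R\times\R_+^{s-1}\times\R_+$, and $\cT$ consists of those points of $\cL$ for which at most $r-1$ of $u_2,\dots,u_s$ are nonzero. The Abadie CQ and the Abadie SOCQ both fail. Nevertheless $(Q_{r-1})$ holds, by Proposition \ref{forms}(d).
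\end{example}

\section{Second-order KKT conditions and the necessity of the qualification}

Let $d$ be critical. We say that an $n\times(s+1)$ matrix $M$ is \emph{associated} with $f$ iff its rows are $(\nabla f_j(\bar x),b_j)$, where $b_j=f_j''(\bar x,d)$ for $j\in J$. The numbers $b_j$, $j\notin J$, are arbitrary. Note that $M\hd\leqq0$.

\begin{theorem}[Primal conditions]\label{primal}
Let $\bar x$ be a weak local minimizer of {\rm(VP)}, let $d$ be critical, and let $f$ satisfy {\rm(F)}. If $M$ is associated with $f$, then the system $Mw<0$ has no solution in $\cW$.
\end{theorem}

\begin{proof}
Assume that $w=(u,v)\in\cW$ is a solution.

1) Let $u\in T$ and $v=0$. Take feasible points $x_k=\bar x+\tau_ku_k$ with $\tau_k\to+0$ and $u_k\to u$. Then $[f(x_k)-f(\bar x)]/\tau_k\to\nabla f(\bar x)u<0$.

2) Let $w\in\cT$, and let $x_k=\bar x+t_k(d+\sigma_ku_k)\in S$ be the corresponding points. For $j\notin J$ we have $[f_j(x_k)-f_j(\bar x)]/t_k\to\nabla f_j(\bar x)d<0$. For $j\in J$, the expansion (\ref{F}) gives
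\[
\frac{f_j(x_k)-f_j(\bar x)}{t_k\sigma_k}=\nabla f_j(\bar x)u_k+\frac{t_k}{2\sigma_k}\,b_j+o(1)\Big(\frac{t_k}{\sigma_k}+|u_k|\Big)\to\nabla f_j(\bar x)u+vb_j<0.
\]

In both cases $x_k\to\bar x$ and $f(x_k)<f(\bar x)$ for large $k$, which is impossible.
\end{proof}

Minimality imposes no other restriction on these derivatives.

\begin{theorem}[Converse of the primal conditions]\label{converse}
Let $M$ be an $n\times(s+1)$ matrix with rows $(a_j,b_j)$, where all $b_j$ vanish if $d=0$. Suppose that $M\hd\leqq0$ and that the system $Mw<0$ has no solution in $\cW$. Then there is a {\rm C}$^1$ function $f:\R^s\to\R^n$ such that
\[
\nabla f_j(\bar x)=a_j,\qquad f_j''(\bar x,d)=b_j,\qquad j=1,\dots,n,
\]
and $\bar x$ is the only point of $S$ with $f(x)\leqq f(\bar x)$.
\end{theorem}

\begin{proof}
We may take $\bar x=0$. Put $t(x)=\langle x,d\rangle/|d|^2$ if $d\ne0$, and $t(x)=0$ if $d=0$. Define
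\begin{gather*}
q_j(x)=a_jx+\tfrac12b_j\,t(x)^2,\qquad\Delta(x)=\max\{0,-\max_jq_j(x)\},\\
\rho(x)=\sqrt{|x|^4+\dist(x,\R_+d)^2}.
\end{gather*}
The functions $q_j$ have the required derivatives. We shall add to all of them a function which dominates $\Delta$ on $S$ and leaves these derivatives unchanged.

\smallskip
\emph{Step 1: $\Delta(x)/\rho(x)\to0$ as $x\to0$ in $S\setminus\{0\}$.}
Otherwise there are $\varepsilon>0$ and $x_k\in S\setminus\{0\}$, $x_k\to0$, with
\begin{equation}\label{bad}
q_j(x_k)\le-\varepsilon\rho(x_k)\quad\text{for all $j$ and $k$.}
\end{equation}
We may assume that $x_k/|x_k|\to e$. Then $e\in T$.

Let $e\notin\R_+d$. Dividing (\ref{bad}) by $|x_k|$, we get $a_je\le-\varepsilon\dist(e,\R_+d)<0$ for all $j$. So $(e,0)\in\cW$ solves $Mw<0$, a contradiction.

Let $e\in\R_+d$, so that $d\ne0$. Write $x_k=t_kd+y_k$, where $t_k=t(x_k)$ and $y_k\perp d$. For large $k$ we have $t_k>0$ and $\dist(x_k,\R_+d)=|y_k|$. Moreover $y_k/t_k\to0$. Put
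\[
\sigma_k=\rho(x_k)/t_k,\qquad u_k=y_k/\rho(x_k).
\]
Then $x_k=t_k(d+\sigma_ku_k)$, $\sigma_k\to+0$, $|u_k|\le1$, and
\[
\frac{t_k}{2\sigma_k}=\frac{t_k^2}{2\rho(x_k)}\le\frac1{2|d|^2}.
\]
Along a subsequence, $(u_k,t_k/(2\sigma_k))$ converges to some $(u,v)\in\cT$. Dividing (\ref{bad}) by $\rho(x_k)$, we obtain $a_ju+b_jv\le-\varepsilon$ for every $j$ with $a_jd=0$. For the other indices $a_jd<0$. Hence $(u+\alpha d,v)$ solves $Mw<0$ for large $\alpha$. This point lies in $\cT$ by Proposition \ref{basic}(a), again a contradiction.

\smallskip
\emph{Step 2: a smooth modulus.}
For $r>0$ let
\[
\omega(r)=\sup\{\Delta(x)/\rho(x)\mid x\in S,\ 0<|x|\le r\},
\]
with $\sup\emptyset=0$. By Step 1 and the continuity of $\Delta/\rho$ off the origin, $\omega$ is finite and nondecreasing, and $\omega(r)\to0$ as $r\to+0$. Put
\[
\omega_1(r)=\frac1r\int_r^{2r}\omega(\xi)\,d\xi,\qquad\eta(r)=\frac1r\int_r^{2r}\omega_1(\xi)\,d\xi.
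\]
Then $\omega_1$ is continuous and nondecreasing, $\eta$ is C$^1$ on $(0,\infty)$, and $\omega(r)\le\eta(r)\le\omega(4r)$. Furthermore,
\[
r\eta'(r)=2\omega_1(2r)-\omega_1(r)-\eta(r)\to0\quad\text{as }r\to+0.
\]

\emph{Step 3: the objective.}
Let $\varphi(x)=\eta(|x|)\rho(x)$ for $x\ne0$, and $\varphi(0)=0$. The squared distance to a closed convex set is C$^1$, and the norm of its gradient is twice the distance. So $\rho$ is C$^1$ off the origin, with $|\nabla\rho(x)|\le1+2|x|$. Also $\rho(x)\le|x|+|x|^2$. Hence $\varphi(x)=o(|x|)$ and
\[
|\nabla\varphi(x)|\le|x|\,\big|\eta'(|x|)\big|\,(1+|x|)+\eta(|x|)(1+2|x|)\to0\quad\text{as }x\to0.
\]
Thus $\varphi$ is C$^1$ on $\R^s$ and $\nabla\varphi(0)=0$. If $d\ne0$ and $t>0$, then $\varphi(td)=\eta(t|d|)t^2|d|^2=o(t^2)$. So $\varphi''(0,d)=0$.

The functions $f_j(x)=q_j(x)+\varphi(x)+|x|^3$ have the prescribed derivatives, and $f(0)=0$. On $S$ we have $\varphi\ge\Delta$. Therefore $\max_jf_j(x)\ge|x|^3>0$ for all $x\in S\setminus\{0\}$.
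\end{proof}

We turn to the multipliers. The second-order KKT conditions for a critical direction $d$ require numbers $\lambda_1,\dots,\lambda_n\ge0$, not all zero, and $\mu_i\ge0$, $i\in I$, such that
\begin{equation}\label{KKT}
\begin{gathered}
\sum_{j=1}^n\lambda_j\nabla f_j(\bar x)+\sum_{i\in I}\mu_i\nabla g_i(\bar x)=0,\\
\sum_{j\in J}\lambda_jf_j''(\bar x,d)+\sum_{i\in K}\mu_ig_i''(\bar x,d)\ge0.
\end{gathered}
\end{equation}
Multiplying the equation by $d$, we see that $\lambda_j=0$ for $j\notin J$ and $\mu_i=0$ for $i\in I\setminus K$. So, with $\mu_i=0$ for $i\notin I$, the inequality says that the Lagrange function has a nonnegative second-order derivative in the direction $d$. This is the conclusion of \cite[Theorem 2]{iva}. The next lemma is a homogeneous form of \cite[Lemma 1]{iva}.

\begin{lemma}\label{mult}
Let $d$ be critical and let $M$ be associated with $f$. Multipliers satisfying {\rm(\ref{KKT})} exist if and only if the system $Mw<0$ has no solution in $\cL$.
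\end{lemma}

\begin{proof}
Motzkin's theorem \cite[p.~28]{man69} states that a system $Mw<0$, $Hw\leqq0$ is inconsistent if and only if $\lambda^{\top}M+\nu^{\top}H=0$ for some $\lambda\geqq0$, $\lambda\ne0$, and $\nu\geqq0$. Let $H$ consist of the rows $(\nabla g_i(\bar x),g_i''(\bar x,d))$, $i\in K$, and the row $(0,-1)$. The alternative becomes
\[
\sum_j\lambda_j\nabla f_j(\bar x)+\sum_{i\in K}\mu_i\nabla g_i(\bar x)=0,\qquad\sum_j\lambda_jb_j+\sum_{i\in K}\mu_ig_i''(\bar x,d)\ge0.
\]
Here too the equation forces $\lambda_j=0$ for $j\notin J$. So this system is equivalent to (\ref{KKT}).
\end{proof}

\begin{theorem}[Dual conditions under the weakest SOCQ]\label{dual}
Let $\bar x\in S$, $d\in L$ and $n\ge1$. The following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] $(Q_n)$ holds at $\bar x$ in the direction $d$.
\item[\rm(ii)] Multipliers satisfying {\rm(\ref{KKT})} exist for every $f:X\to\R^n$ which satisfies {\rm(F)} and for which $\bar x$ is a weak local minimizer and $d$ is critical.
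\item[\rm(iii)] Such multipliers exist for every {\rm C}$^1$ function $f:X\to\R^n$ for which $\bar x$ is a weak local minimizer, $d$ is critical, and $f_j''(\bar x,d)$ exists for $j\in J$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $M$ be associated with $f$. The system $Mw<0$ has no solution in $\cW$ by Theorem \ref{primal}. By Lemma \ref{sep}(a) it has none in $\cL$. Lemma \ref{mult} gives the multipliers.

(ii)$\Rightarrow$(iii). The functions in (iii) satisfy (F).

(iii)$\Rightarrow$(i). Suppose that the inclusion in $(Q_n)$ fails for a matrix $M$. If $d=0$, we may take the last column of $M$ to be zero, by Proposition \ref{forms}(c). Lemma \ref{sep}(b) yields a matrix $M'=RM$ such that $M'\hd\leqq0$ and the system $M'w<0$ is solvable in $\cL$ but not in $\cW$. If $d=0$, its last column is still zero. Theorem \ref{converse} provides a function $f$ of the class in (iii), with which $M'$ is associated. By Lemma \ref{mult} there are no multipliers for $f$.
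\end{proof}

The objective in the last step has a strict global Pareto minimum at $\bar x$. So $(Q_n)$ remains necessary if only such minimizers are considered. By Proposition \ref{compare}, the implication (i)$\Rightarrow$(ii) contains Theorem 2 and Corollary 1 of \cite{iva}. It also shows that the first-order CQ there is redundant when $B\ne\emptyset$.

\begin{corollary}[The scalar problem]
Let $n=1$. Each of the statements {\rm(ii)} and {\rm(iii)} of Theorem \ref{dual} is equivalent to the inclusion $\cL\subset\cl(\conv\cW-\R_+\hd)$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{dual} with Proposition \ref{forms}(b).
\end{proof}

\begin{remark}
Let $d=0$. Then (\ref{KKT}) are the first-order KKT conditions, the data need only be differentiable at $\bar x$, and $(Q_1)$ is the Guignard CQ. We recover the theorem of Gould and Tolle and, for $n>1$, a geometric form of the first-order characterization treated in \cite{hr20}. In this sense Theorem \ref{dual} extends the first-order KKT theorem under every CQ for differentiable data.
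\end{remark}

\begin{remark}
The proof of (i)$\Rightarrow$(ii) uses only the upper estimate in (\ref{F}). For C$^1$ objectives, $f_j''(\bar x,d)$ may therefore be replaced in this implication by any real number which is not less than the upper limit of the quotient defining it.
\end{remark}

\section{The number of objectives and their smoothness}

We use the following fact. A Euclidean space $E$ of dimension $r\ge0$ contains vectors $c_1,\dots,c_{r+1}$ such that
\begin{equation}\label{simplex}
\max_j\langle c_j,y\rangle\ge|y|\quad\text{for all }y\in E.
\end{equation}
One takes the vertices of a simplex which contains the unit ball.

\begin{theorem}[Many objectives]\label{large}
Suppose that $\cL\not\subset\cT$. Then there is a {\rm C}$^{1,1}$ objective with $s$ components which satisfies {\rm(F)}, for which $\bar x$ is a weak local minimizer and $d$ is critical, and for which {\rm(\ref{KKT})} has no solution. There is also such an objective with $s+1$ components which are polynomials of degree at most two.

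Consequently, for $n\ge s$ the qualification $(Q_n)$ is equivalent to $\cL\subset\cT$. For $n\ge s+1$ this inclusion is also the weakest SOCQ for {\rm C}$^2$ objectives.
\end{theorem}

\begin{proof}
Let $\bar x=0$. Repeating a component affects neither minimality nor the existence of multipliers, so polynomial objectives with $s$ components serve for both claims. In each case below $f(0)=0$. By Lemma \ref{mult}, multipliers are excluded once we exhibit $w\in\cL$ with $Mw<0$ for an associated matrix $M$.

\smallskip
1) Let $d=0$ or $d\notin T$. In the first case choose $e\in L\setminus T$, which is possible by Proposition \ref{basic}(d). In the second put $e=d$. Take a basis $c_1,\dots,c_s$ with barycentre $e$, contained in a ball which does not meet $T$. The closed convex cone $\Gamma$ generated by this basis meets $T$ only at $0$. Hence $S\cap\Gamma$ contains no nonzero point near $0$. So $0$ is a weak local minimizer of $f(x)=-[c_1\ \cdots\ c_s]^{-1}x$. The direction $d$ is critical, and we take $w=(e,0)$.

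\smallskip
In the remaining cases $d\in T$ and $d\ne0$. Choose $(u,v)\in\cL\setminus\cT$. Both cones are invariant under $\R\hd$, so we may assume that $u\perp d$. Write $x=td+y$ with $y\perp d$.

\smallskip
2) Let $v>0$, and scale so that $v=1$. Since $u\notin T^2$, there is $\varepsilon>0$ such that $td+\frac12t^2u'\notin S$ whenever $0<t<\varepsilon$ and $|u'-u|<\varepsilon$. Take $c_1,\dots,c_s$ as in (\ref{simplex}) for $E=d^\perp$, and put
\[
f_j(x)=\langle c_j,y-\tfrac12t^2u\rangle-\tfrac12\varepsilon\,t|t|,\qquad j=1,\dots,s.
\]
If $f(x)<0$, then $|y-\frac12t^2u|<\frac12\varepsilon t|t|$. Hence $t>0$ and $x=td+\frac12t^2u'$ with $|u'-u|<\varepsilon$. No such point near $0$ is feasible, so $0$ is a weak local minimizer. Further, $\nabla f_j(0)d=0$ and $\nabla f_j(0)u+f_j''(0,d)=-\varepsilon$. We take $w=(u,1)$.

To obtain polynomials, replace $t|t|$ by $t^2$ and add the component $f_{s+1}(x)=-t$. The same argument applies, with $b_{s+1}=0$ and $w=(u+d,1)$.

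\smallskip
3) Let $v=0$. Since $0\in\cT$, we have $u\ne0$, and we scale so that $|u|=1$. Let $\varepsilon$ be as in (\ref{compl}). Write $y=\beta u+y'$ with $y'\in E:=\{d,u\}^\perp$. Take $c_1,\dots,c_{s-1}$ as in (\ref{simplex}) for this space, and put
\[
f_j(x)=-\beta+\frac{\langle c_j,y'\rangle+t^2}{\varepsilon}\quad(j=1,\dots,s-1),\qquad f_s(x)=\beta-\varepsilon t.
\]
If $f(x)<0$, then $|y'|+t^2<\varepsilon\beta$ and $\beta<\varepsilon t$. So $\beta>0$ and $t>0$. With $\sigma=\beta/t$ and $u'=u+y'/\beta$ we have
\[
x=t(d+\sigma u'),\qquad\sigma<\varepsilon,\qquad|u'-u|<\varepsilon,\qquad t/\sigma<\varepsilon.
\]
By (\ref{compl}), no such point near $0$ is feasible. The direction $d$ is critical, and $w=(u+2d/\varepsilon,0)$ gives $Mw=(-1,\dots,-1)$.

\smallskip
The last two assertions follow from Theorem \ref{dual} and Proposition \ref{forms}(d).
\end{proof}

Below the dimension, every additional objective requires a stronger qualification.

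\begin{theorem}[Few objectives]\label{strict}
Let $1\le r\le s-1$. Write $x=(\xi,y,z)\in\R\times\R^r\times\R^{s-1-r}$, and consider the single constraint $g(x)=\xi^4-|y|^2\le0$ at $\bar x=0$. The Abadie CQ holds, and $(Q_r)$ holds in every direction. In the direction $(1,0,0)$, the qualification $(Q_{r+1})$ fails.
\end{theorem}

\begin{proof}
Every vector with a nonzero $y$-component is a feasible direction. Hence $T=L=\R^s$. For any $d=(d_\xi,d_y,d_z)$ we have $g''(0,d)=-2|d_y|^2\le0$, and so $\cL=\R^s\times\R_+$. The point $t(d+\sigma u)$, $t>0$, is feasible if and only if $|d_y+\sigma u_y|\ge t(d_\xi+\sigma u_\xi)^2$. Whether $d_y$ vanishes or not, it follows that
\begin{equation}\label{cyl}
\{(u,v)\mid v\ge0,\ |u_y|>2v\,d_\xi^2\}\subset\cT.
\end{equation}

Let $M$ be an $r\times(s+1)$ matrix, and let $Y$ be the $r$-dimensional space of all $(u,0)$ with $u_\xi=0$ and $u_z=0$. Note that $Y\subset\cW$. If $M$ is injective on $Y$, then $M\cW=\R^r$. Otherwise choose $w_0\in Y\setminus\{0\}$ with $Mw_0=0$. For every $w\in\cL$, (\ref{cyl}) gives $w+\alpha w_0\in\cT$ for large $\alpha$. In both cases $M\cL\subset M\cW$, and $(Q_r)$ holds by Proposition \ref{forms}(d).

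Now let $d=(1,0,0)$. Take $c_1,\dots,c_{r+1}\in\R^r$ as in (\ref{simplex}), and put $f_j(x)=\langle c_j,y\rangle-\xi^2$. On $S$ we have $\max_jf_j(x)\ge|y|-\xi^2\ge0$. So $0$ is a weak minimizer, and $d$ is critical. Since $f_j''(0,d)=-2$ for all $j$ and $g''(0,d)=0$, the inequality in (\ref{KKT}) cannot hold. By Theorem \ref{dual}, $(Q_{r+1})$ fails.
\end{proof}

For this constraint and $d=(1,0,0)$ we have $0\in B\setminus T^2$. So the Zangwill and Abadie SOCQ fail. Metric subregularity in the direction $d$ fails too, since $g(td)=t^4$ while $\dist(td,S)$ is of order $t^2$. Still, Theorem \ref{dual} gives multipliers for all problems with at most $r$ objectives.

The number $s+1$ in Theorem \ref{large} cannot be reduced either.

\begin{example}\label{C2}
Let $s\ge2$, $x=(\xi,y)\in\R\times\R^{s-1}$, $g(x)=\xi^7-|y|^4$, $\bar x=0$ and $d=(1,0)$. Then $\cL=\R^s\times\R_+$ and $T^2=\emptyset$. So $\cW\subset\R^s\times\{0\}$, and even $(Q_1)$ fails. We show that multipliers nevertheless exist for every C$^2$ objective with $n\le s$ components for which $0$ is a weak local minimizer and $d$ is critical.

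Assume the contrary. By Lemma \ref{mult}, the system $Mw<0$ has a solution $(u,v)$ with $v\ge0$. After a perturbation and a scaling, $v=1$. Removing from $u$ its component along $d$, we obtain $u\perp d$ with $\nabla f_j(0)u+f_j''(0,d)<0$ for $j\in J$.

If $J=\{1,\dots,n\}$, put $x(t)=-td+\frac12t^2u$. Otherwise $J$ has at most $s-1$ elements. Then there is a unit vector $e\perp d$ with $\nabla f_j(0)e\le0$ for $j\in J$: the restrictions of these forms to $d^\perp$ either have a common nonzero null vector or form a basis of the dual space. In this case put $x(t)=td+\frac12t^2u+2t^{7/4}e$.

In both cases $x(t)$ is feasible for small $t>0$, and Taylor's formula gives
\[
f_j(x(t))-f_j(0)\le\tfrac12t^2[\nabla f_j(0)u+f_j''(0,d)]+o(t^2)<0,\qquad j\in J.
\]
The components with $j\notin J$, which occur only in the second case, decrease to first order. This contradicts minimality.
\end{example}

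Thus, for C$^2$ objectives with $n\le s$, the condition $(Q_n)$ is sufficient but need not be necessary. We do not determine the weakest SOCQ for that class.

Finally, we drop the expansion (\ref{F}) and keep only differentiability and the existence of the directional derivatives. Let $d\ne0$. Put $\mathcal R:=\R d\times\R_+$ if $\bar x+t_kd\in\cl S$ for some sequence $t_k\to+0$, and $\mathcal R:=\emptyset$ otherwise. Define $\cW_0:=\mathcal R\cup(T\times\{0\})$.

\begin{theorem}[Differentiable objectives]\label{diff}
Let $d\in L$ and $d\ne0$. The following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] $M\cL\subset T(M\cW_0,M\hd)$ for every $n\times(s+1)$ matrix $M$.
\item[\rm(ii)] Multipliers satisfying {\rm(\ref{KKT})} exist for every Fr\'echet differentiable $f:X\to\R^n$ for which $\bar x$ is a weak local minimizer, $d$ is critical, and $f_j''(\bar x,d)$ exists for $j\in J$.
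\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar x=0$.

(i)$\Rightarrow$(ii). Let $M$ be associated with $f$. By Lemmas \ref{sep}(a) and \ref{mult}, it suffices to show that $Mw<0$ has no solution in $\cW_0$. Solutions in $T\times\{0\}$ are excluded as in Theorem \ref{primal}. A solution in $\mathcal R$ would give $f_j''(0,d)<0$ for all $j\in J$. Then $f(t_kd)<f(0)$ for large $k$, where $t_kd\in\cl S$ and $t_k\to+0$. By continuity, the same inequality would hold at feasible points arbitrarily close to $0$, a contradiction.

(ii)$\Rightarrow$(i). Suppose that (i) fails. By Lemma \ref{sep}(b) there is a matrix $M$, with rows $(a_j,b_j)$, such that $M\hd\leqq0$ and $Mw<0$ is solvable in $\cL$ but not in $\cW_0$. Define $q_j$ and $\Delta$ as in the proof of Theorem \ref{converse}. Since there is no solution in $T\times\{0\}$, we have $\Delta(x)=o(|x|)$ as $x\to0$ in $S$. Step 2 of that proof, with $|x|$ in place of $\rho(x)$, gives a C$^1$ function $\eta\ge0$ on $(0,\infty)$ such that $\eta(r)\to0$ as $r\to+0$ and $\Delta(x)\le\eta(|x|)|x|$ on $S\setminus\{0\}$.

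For small $r_0>0$, the set
\[
F=\{x\in\cl S\mid0<|x|\le r_0,\ \Delta(x)\ge|x|^3\}
\]
does not meet the ray $\{td\mid t>0\}$. If $\mathcal R=\emptyset$, this follows from the definition of $\mathcal R$. If $\mathcal R\ne\emptyset$, then $a_jd=0$ and $b_j\ge0$ for some $j$, since otherwise $(\alpha d,1)$ would solve $Mw<0$ for large $\alpha$. So $\Delta$ vanishes on the ray.

Both $F$ and the ray are closed in $\R^s\setminus\{0\}$. Hence there is a smooth function $\chi:\R^s\setminus\{0\}\to[0,1]$ which equals $1$ on $F$ and $0$ on the ray. Put $f(0)=0$ and
\[
f_j(x)=q_j(x)+\eta(|x|)\,|x|\,\chi(x)+|x|^3,\qquad x\ne0.
\]
These functions are differentiable on $\R^s$, with $\nabla f_j(0)=a_j$ and $f_j''(0,d)=b_j$. For $x\in S$ with $|x|\le r_0$, the last two terms together are at least $\Delta(x)$. Thus $0$ is a weak local minimizer. By Lemma \ref{mult} there are no multipliers, so (ii) fails.
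\end{proof}

The qualification in Theorem \ref{diff} may fail even when no constraint is active. Therefore (\ref{F}) cannot be omitted from Theorem \ref{dual}.

\begin{example}
On $\R^2$ let $\varphi(x)=x_1^2x_2^2/(x_2^2+x_1^6)$ for $x\ne0$, and $\varphi(0)=0$. Since $0\le\varphi(x)\le x_1^2$, this function is differentiable everywhere. Put
\[
f_1(x)=x_2-2x_1^2+\varphi(x),\qquad f_2(x)=-x_2+x_1^2+\varphi(x).
\]
Suppose that $f(x)<0$ and $|x_1|\le1$. Then $x_1^2<x_2<2x_1^2$, and so $\varphi(x)\ge x_1^2/(1+x_1^2)\ge x_1^2/2$. This gives $f_1(x)+f_2(x)\ge0$, a contradiction. Hence $0$ is an unconstrained weak local minimizer. The direction $d=(1,0)$ is critical, with $f_1''(0,d)=-4$ and $f_2''(0,d)=2$. The equation in (\ref{KKT}) forces $\lambda_1=\lambda_2$, and then the inequality fails.
\end{example}

\end{document}
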